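# Participation Constraints in Multidimensional Adverse Selection Models: Gaussian Types and the First-Order Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study screening problems in which the agent's utility is linear in an $n$-dimensional type, his outside option is any convex function of that type, and lotteries are allowed. The cost function need only be lower semi-continuous with at least quadratic growth, and the surplus may contain a linear common-value term that satisfies a monotonicity condition. If types are jointly normal, with any covariance matrix, the global incentive constraints can be dropped in every such problem. For $n\ge2$, no other positive $C^1$ density with finite variance has this property, although Student densities share it when values are private. For these distributions we prove strong duality with virtual valuations that involve no ironing and, when the cost also grows at most quadratically, we give necessary and sufficient conditions for optimality. We apply the results to multiproduct pricing against a competitive fringe and to multi-item auctions with values correlated across items.

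KEYWORDS. Multidimensional screening, type-dependent participation constraints, first-order approach, ironing, non-smooth optimization, convex order.

## 1. Introduction

A screening problem is usually solved by keeping only the envelope condition, optimizing, and checking afterwards that no type gains from a large misreport. With a scalar type, this first-order approach extends to type-dependent outside options (Lewis and Sappington, 1989; Jullien, 2000). Martimort and Stole (2022) show that it also survives discontinuities in the surplus. They characterize the relaxed optimum by a probability measure on the types whose participation constraint binds and by a pointwise condition on the concavified surplus. The global incentive constraints are left to be verified case by case.

With several dimensions of private information, that verification is the main obstacle. Rochet and Choné (1998) found that participation and second-order incentive constraints conflict even when types are uniformly distributed, and concluded that bunching is robust. General characterizations therefore contain a multidimensional form of ironing, expressed through an unknown measure that must dominate another in a convex order (see also Daskalakis, Deckelbaum and Tzamos, 2017; Kolesnikov, Sandomirskiy, Tsyvinski and Zimin, 2022). Ironing has been avoided for particular combinations of costs and distributions, with a zero outside option (Armstrong, 1996; Giannakopoulos and Koutsoupias, 2018; Haghpanah and Hartline, 2021). Augias and Uhe (2025, footnote 5) describe multidimensional problems with type-dependent participation constraints as out of reach.

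This paper asks which type distributions make the first-order approach valid whatever the cost function and the outside option. We work with linear utility, convex outside options and stochastic contracts, and we obtain three results.

First, the approach is always valid for Gaussian types, in any dimension and with any correlation. If the class of problems includes common values, this property characterizes the Gaussian among positive $C^1$ densities with finite variance in two or more dimensions.

Second, for Gaussian types, and for Student types with private values, every locally incentive-compatible contract that satisfies participation is dominated by a globally incentive-compatible one. The new contract does not depend on the cost function, so the argument extends to several agents.

Third, for the same distributions, the multiplier conditions of Martimort and Stole carry over to $n$ dimensions, and they apply to the problem with all incentive constraints imposed.

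Our method comes from the study of convex solutions of elliptic equations. Alvarez, Lasry and Lions (1997) introduced the idea of proving convexity by showing that the convex envelope of a solution is a supersolution. The closest analytical result is due to Chambolle, Goldman and Novaga (2013), who prove that the minimizer of $\int F(\nabla u)+\frac12(u-g)^2$ under Gaussian measure is convex when $F$ and $g$ are convex. Their problem has no participation constraint and is not concerned with incentives. To our knowledge, the cost-free domination theorem, the converse and the consequences for screening are new.

Section 2 states the theorems. Section 3 applies them to nonlinear pricing and to auctions. Proofs are in the Appendices.

## 2. The Theorems

Types $\theta\in\mathbb R^n$ have a positive, continuously differentiable density $f$ with finite second moments, mean $m$ and covariance matrix $\Sigma$. We write $\mathbb E$ for expectation under $f$. The state variable is the agent's rent $U$, which belongs to

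$$H=\{U\in H^1_{\rm loc}(\mathbb R^n):\ \|U\|\equiv\mathbb E|U|+(\mathbb E|\nabla U|^2)^{1/2}<\infty\}.$$

The surplus from allocating $q\in\mathbb R^n$ to type $\theta$ is $M\theta\cdot q-c(q)$, and the agent's outside option is $\hat U(\theta)$. We call $(M,c,\hat U)$ an *environment* if the following hold.

- $M$ is an $n\times n$ matrix and $M\Sigma+\Sigma M^{\top}$ is positive semidefinite. Private values correspond to $M=I$.
- $c:\mathbb R^n\to(-\infty,+\infty]$ is lower semi-continuous, and $c(q)\ge\beta|q|^2-1/\beta$ for some $\beta>0$. Its convex envelope is denoted by $C$.
- $\hat U\in H$ is convex, and some $U\in H$ satisfies $U\ge\hat U$ and $\mathbb E\,C(\nabla U)<\infty$.

Fixed costs, capacity constraints and indivisibilities are all permitted. The growth bound is automatic when the set of feasible allocations is bounded.

Define $\Pi(U)=\mathbb E[M\theta\cdot\nabla U-U]$ and $J(U)=\Pi(U)-\mathbb E\,C(\nabla U)$. The principal's program and its first-order relaxation are

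$$(\mathcal P):\quad \max_{U\in H}\ J(U)\quad\text{subject to } U\ge\hat U \text{ and } U \text{ convex},$$

$$(\mathcal P_0):\quad \max_{U\in H}\ J(U)\quad\text{subject to } U\ge\hat U .$$

Convexity expresses global incentive compatibility, as we recall at the end of this section.

**Heuristic Approach.** Let $c(q)=|q|^2/2$, and for $b\in\mathbb R^n$ define

$$k_b(\theta)=1+\operatorname{tr}M+(M\theta-b)\cdot\nabla\log f(\theta).\tag{2.1}$$

Program $(\mathcal P_0)$ is then an obstacle problem, whose solution is formally the value of a stopping problem:

$$U(\theta)=\sup_\tau\ \mathbf E_\theta\Big[\hat U(X_\tau)-\int_0^\tau k_0(X_t)\,dt\Big].$$

Here $X$ is a diffusion with drift $\nabla\log f$, started at $\theta$. If $f$ is Gaussian, each path of $X$ is affine in its starting point and $-k_0$ is convex. The rent is then a supremum of convex functions, and so it is convex. General costs admit no such formula, and our proof works with the tariff that the rent induces.

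**Main Results.**

**Theorem 1.** *(i) If $f$ is Gaussian, then in every environment $(\mathcal P)$ has a solution, and every solution of $(\mathcal P)$ solves $(\mathcal P_0)$.*

*(ii) If $n\ge2$ and $f$ is not Gaussian, there is a convex Lipschitz function $\hat U$ such that, with $c(q)=|q|^2/2$ and $M=\kappa I$, the value of $(\mathcal P_0)$ strictly exceeds that of $(\mathcal P)$ for all sufficiently small $\kappa\ge0$.*

Part (ii) uses a strong common-value component. For a fixed $M$, other densities may also work, and the following condition is sufficient.

**Condition R.** There are a convex function $\sigma:\mathbb R^n\to[1,\infty)$ and a number $\lambda>0$ such that

- (R1) $\theta\mapsto\sigma(\theta)^2k_b(\theta)$ is concave for every $b\in\mathbb R^n$;
- (R2) $b\mapsto\sigma(\lambda b)^2\,(k_b(\lambda b)-n/\lambda)$ is bounded below.

*Gaussian types* satisfy Condition R with $\sigma=1$ in every environment. The quadratic part of $k_b$ is $-M\theta\cdot\Sigma^{-1}\theta$, which equals $-z\cdot M\Sigma z\le0$ at $\theta=\Sigma z$. The quadratic part of $b\mapsto k_b(\lambda b)$ is $\lambda b\cdot\Sigma^{-1}b-\lambda^2Mb\cdot\Sigma^{-1}b$, which is positive definite for small $\lambda$.

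*Student types* with $\nu>2$ degrees of freedom satisfy it when $M=I$. Here $f\propto\sigma^{-(\nu+n)}$, where $\sigma(\theta)^2=\nu+(\theta-m)\cdot\Sigma_0^{-1}(\theta-m)$ and $\Sigma_0$ is any positive definite matrix. The function $\sigma^2k_b$ is a quadratic with leading part $(1-\nu)\,\theta\cdot\Sigma_0^{-1}\theta$. Condition (R2) holds with $\lambda=1$ because $k_b(b)=n+1$.

**Theorem 2.** *Assume Condition R. Let $U\in H$, and let $\hat U\le U$ be a finite convex function. There is a convex $V\in H$ such that $V\ge\hat U$, $\Pi(V)\ge\Pi(U)$, and*

$$\mathbb E\,h(\nabla V)\le\mathbb E\,h(\nabla U)\quad\text{for every lower semi-continuous convex } h:\mathbb R^n\to(-\infty,+\infty].\tag{2.2}$$

*Consequently, in every environment with this matrix $M$, program $(\mathcal P)$ has a solution and has the same value as $(\mathcal P_0)$.*

With private values, $\Pi$ is the expected payment. The contract $V$ thus raises at least as much revenue as $U$, and its allocation is a mean-preserving contraction of the original one.

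We turn to optimality conditions. Call a vector field $b\in L^2(f;\mathbb R^n)$ a *virtual valuation* if

$$\mu_b\equiv f+\operatorname{div}\big(f\,(M\theta-b)\big)\ge0\tag{2.3}$$

in the sense of distributions. Then $\mu_b$ is a probability measure (Lemma A.2). Let $c^*(b)=\max_q\{b\cdot q-c(q)\}$.

**Theorem 3.** *Fix an environment and assume Condition R. The value of $(\mathcal P)$ equals*

$$\inf_b\ \Big\{\mathbb E\,c^*(b(\theta))-\int\hat U\,d\mu_b\Big\},\tag{2.4}$$

*where $b$ ranges over virtual valuations. A function $U$ that is feasible for $(\mathcal P)$ is optimal if some virtual valuation satisfies*

$$\int(U-\hat U)\,d\mu_b=0,\tag{2.5}$$

$$b(\theta)\in\partial C(\nabla U(\theta))\quad\text{for almost every }\theta.\tag{2.6}$$

*If $C(q)\le{\rm const}\cdot(1+|q|^2)$, the infimum is attained and these conditions are also necessary.*

When $n=1$, let $F$ and $\gamma$ be the distribution functions of $f$ and $\mu_b$. Then (2.3) gives $b=M\theta-(\gamma-F)/f$, and (2.5)–(2.6) are the complementary slackness and first-order conditions of Martimort and Stole (2022, Theorem 1). Their remaining condition corresponds to $c(\nabla U)=C(\nabla U)$ almost everywhere. It says that the optimum needs no lotteries. We make no claim about the best deterministic contract when it fails.

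For smooth costs, we can also locate all bunching.

**Proposition 1.** *Let $f$ be Gaussian and $M\Sigma+\Sigma M^\top$ be positive definite. Let $c$ be $C^\infty$, with $\beta I\le D^2c\le\beta^{-1}I$ for some $\beta>0$. Then the solution of $(\mathcal P)$ is smooth with a positive definite Hessian on $\{U>\hat U\}$. In particular, a type who earns more than his outside option receives an allocation that no other type receives.*

For uniform types on a bounded convex set, quadratic costs and $\hat U=0$, McCann, Rankin and Zhang (2024) prove that every bunch of participating types reaches the boundary of the type space. Gaussian types have no boundary, and Proposition 1 shows that such bunches then disappear, for any convex outside option.

**A More Primitive Statement of the Problem.** The agent's payoff is $\theta\cdot q-t$ and the principal's is $t-c(q)-(I-M)\theta\cdot q$. Any type-independent part of the agent's utility is absorbed into $c$ and $t$. A contract assigns to each report a payment and a lottery over $q$.

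By Rochet (1987), a contract is incentive compatible if and only if the rent $U$ is convex and the mean allocation is a subgradient of $U$. The cheapest lottery with mean $q$ costs $C(q)$. Ignoring null sets of types, the principal therefore solves $(\mathcal P)$. An outside option that consists of choosing from a rival's menu is automatically convex.

The restriction on $M$ holds in the multi-asset version of the dealer's problem of Glosten (1989). There $\theta=s+\eta$, where $s$ is the trader's information about asset values and $\eta$ is an independent hedging motive, both Gaussian. Projecting $s$ on $\theta$ gives $M=\operatorname{Var}(\eta)\Sigma^{-1}$, so that $M\Sigma=\operatorname{Var}(\eta)$.

## 3. Applications

### 3.1 Multiproduct Pricing against a Competitive Fringe

A firm faces a buyer who may instead purchase from a fringe at a tariff $p$, so that $\hat U(\theta)=\sup_q\{\theta\cdot q-p(q)\}$. Values are private. All types must be served, which costs the firm nothing if $c\le p$.

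For example, a multiproduct version of the digital firm in Martimort and Stole (2022) has

$$c(q)=\tfrac12|q|^2+c_0\mathbf 1\{q_1+\dots+q_n>1\}\ \text{ on }\mathbb R^n_+,\qquad \hat U(\theta)=\tfrac12|(\theta-\Delta)^+|^2 .$$

Here $c_0$ is the cost of extra capacity and the vector $\Delta$ is the firm's quality advantage. With Gaussian or Student tastes, Theorem 2 shows that this firm can ignore global incentive constraints, and its profit is given by (2.4).

The minimum of two convex functions need not be convex, so lattice arguments do not apply directly to $(\mathcal P)$. They do apply to $(\mathcal P_0)$, and they show that stronger competition weakly benefits every type.

**Proposition 2.** *Assume Condition R, and let $C$ be strictly convex on its domain. Then the solution of $(\mathcal P)$ is unique. If two environments differ only in that $\hat U_1\le\hat U_2$, their solutions satisfy $U_1\le U_2$.*

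With quadratic costs and unrestricted attributes, there is a formula for the optimal contract. Let $X$ solve $dX_t=-\Sigma^{-1}(X_t-m)\,dt+\sqrt2\,dZ_t$ with $X_0=\theta$, where $Z$ is a standard Brownian motion.

**Proposition 3.** *Let $f$ be Gaussian, $M=I$ and $c(q)=|q|^2/2$ on $\mathbb R^n$. Suppose that the gains from trade $g=\frac12|\theta|^2-\hat U$ are non-negative. The solution of $(\mathcal P)$ is*

$$U(\theta)=\tfrac12|\theta|^2-\inf_\tau\ \mathbf E_\theta\big[\tau+g(X_\tau)\big],\tag{3.1}$$

*where $\tau$ ranges over bounded stopping times.*

The participation constraint binds exactly at the types where immediate stopping is optimal.

### 3.2 Multi-Item Auctions

There are $N$ bidders with independent types $\theta_i\in\mathbb R^{n_i}$. A bidder's values may be correlated across items, and bidders may be asymmetric. The seller chooses an outcome $x=(x_1,\dots,x_N)$ from a finite set $\mathcal X$ at an arbitrary cost $c(x)$. Bidder $i$ obtains $\theta_i\cdot x_i-t_i$ and has a convex outside option $\hat U_i$.

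A mechanism is *feasible* if it is Bayesian incentive compatible and satisfies the interim participation constraints.

**Proposition 4.** *Let each $\theta_i$ be Gaussian, or Student with $\nu>2$, and suppose that a feasible mechanism exists. The maximal expected profit is attained and equals*

$$\inf_{b_1,\dots,b_N}\ \Big\{\mathbb E\max_{x\in\mathcal X}\Big[\sum_ib_i(\theta_i)\cdot x_i-c(x)\Big]-\sum_i\int\hat U_i\,d\mu_{b_i}\Big\},\tag{3.2}$$

*where $b_i$ ranges over the virtual valuations of bidder $i$, defined with $M=I$.*

When $\hat U_i=0$, optimal profit is an infimum of expected maximal virtual surpluses, in the spirit of Myerson (1981). Kolesnikov, Sandomirskiy, Tsyvinski and Zimin (2022) obtain a dual in terms of vector fields for symmetric bidders with general densities on a cube, subject to a majorization constraint. Here the local inequality (2.3) replaces that constraint.

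## Appendix A: Preliminaries

Nothing in this Appendix requires Condition R. We use two groups of standard facts.

First, a finite convex function on an open convex set has a second-order expansion almost everywhere. Its distributional Hessian is a positive semidefinite matrix of measures, and the pointwise Hessian is the density of the absolutely continuous part (Evans and Gariepy, 1992, Sections 6.3–6.4).

Second, truncating, cutting off and mollifying shows that $C_c^\infty$ is dense in $H$, and that non-negative functions have non-negative approximations. For fixed $\varphi\in H$, the map $U\mapsto\max\{U,\varphi\}$ is continuous on $H$.

**Lemma A.1.** *Let $U_j\in H$ lie above a fixed affine function, with $\mathbb E|\nabla U_j|^2$ bounded and $\Pi(U_j)$ bounded below. Along a subsequence, $U_j\to U\in H$ almost everywhere, $\nabla U_j\to\nabla U$ weakly in $L^2(f)$, and*

$$\Pi(U)\ge\limsup\Pi(U_j),\qquad \mathbb E\,h(\nabla U)\le\liminf\mathbb E\,h(\nabla U_j)$$

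*for every lower semi-continuous convex $h$. If the $U_j$ are convex, so is $U$.*

*Proof.* The numbers $\mathbb EU_j=\mathbb E[M\theta\cdot\nabla U_j]-\Pi(U_j)$ are bounded above. Hence $(U_j)$ is bounded in $H$, and also in $H^1_{\rm loc}$ by Poincaré's inequality on balls. Rellich's theorem gives the subsequence. The first inequality follows from Fatou's lemma. The second is weak lower semi-continuity of convex integral functionals. Convexity passes to almost-everywhere limits. $\square$

By the growth bound on $c$, the lemma applies to maximizing sequences. Both $(\mathcal P)$ and $(\mathcal P_0)$ therefore have solutions in every environment.

For a vector field $b$, put

$$\Lambda_b(v)=\mathbb E[b\cdot\nabla v]-\Pi(v)=\mathbb E[v-(M\theta-b)\cdot\nabla v].$$

On test functions, $\Lambda_b$ is the distribution $\mu_b$ of (2.3). If $b\in L^2(f)$, then $\Lambda_b$ is continuous on $H$.

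**Lemma A.2.** *Let $b$ be a virtual valuation. Then $\mu_b$ is a probability measure, $\Lambda_b(v)\ge0$ for all non-negative $v\in H$, and $\Lambda_b(v)=\int v\,d\mu_b$ for all locally Lipschitz $v\in H$.*

*Proof.* A non-negative distribution is a Radon measure, and positivity extends to $H$ by density. The identity holds for compactly supported Lipschitz $v$ by mollification. For $v\ge0$, apply it to $\chi_R\min\{v,T\}$, where the cutoffs $\chi_R$ increase to $1$ and $|\nabla\chi_R|\le1/R$. Let $R\to\infty$ and then $T\to\infty$, using monotone convergence. The general case follows from $v=v^+-v^-$. Taking $v=1$ gives total mass one. $\square$

Now suppose that $C$ is $C^2$ on an open set $D$. For a $C^2$ function $\psi$ with gradient in $D$, define

$$\mathcal E\psi(\theta)=k_{\nabla C(\nabla\psi(\theta))}(\theta)-\operatorname{tr}\big(D^2C(\nabla\psi(\theta))\,D^2\psi(\theta)\big).$$

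For compactly supported Lipschitz $v$, integration by parts gives

$$\Lambda_{\nabla C(\nabla\psi)}(v)=\mathbb E[v\,\mathcal E\psi].\tag{A1}$$

**Lemma A.3.** *Let $U$ be a locally Lipschitz solution of $(\mathcal P_0)$. If $\psi$ is $C^2$ near $y$, $\nabla\psi(y)\in D$, and $U-\psi$ has a local minimum at $y$, then $\mathcal E\psi(y)\ge0$.*

*Proof.* Suppose that $\mathcal E\psi(y)<0$. Subtract a small multiple of $|\theta-y|^2$ from $\psi$ and add a suitable constant. We may then assume that, on a small ball around $y$, we have $\nabla\psi\in D$ and $\mathcal E\psi<0$, with $\psi(y)>U(y)$ and $\psi<U$ on the boundary.

Let $v=(\psi-U)^+$ on this ball and $v=0$ elsewhere. On $\{v>0\}$ we have $U+v=\psi$, so convexity of $C$ and (A1) give

$$J(U)\le J(U+v)+\mathbb E[v\,\mathcal E\psi]<J(U+v).$$

Since $U+v$ is feasible, this is a contradiction. $\square$

## Appendix B: Proofs of the Theorems

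**Convexity for a Barrier Cost.** The main step concerns a special class of costs and outside options.

**Lemma B.1.** *Assume Condition R. Let $K,\varepsilon,r>0$, let $D=\{|q|<K\}$, and let $h$ be smooth and convex on $\mathbb R^n$. Put*

$$C(q)=h(q)-\varepsilon\sqrt{K^2-|q|^2}\ \text{ on }\bar D,\qquad C=+\infty\ \text{ elsewhere}.$$

*Let $\varphi$ be convex and $K$-Lipschitz, with $\varphi(\theta)\ge K|\theta|-r$. Then every solution $U$ of $(\mathcal P_0)$ with cost $C$ and outside option $\varphi$ is convex.*

*Proof.* The function $U$ is $K$-Lipschitz, and $D^2C\ge(\varepsilon/K)I$ on $D$. Define a tariff and the rent it generates:

$$P(q)=\sup_\theta\{\theta\cdot q-U(\theta)\}\quad(q\in\bar D),\qquad \Gamma(\theta)=\max_{q\in\bar D}\{\theta\cdot q-P(q)\}.$$

The tariff is convex and lower semi-continuous, with $-U(0)\le P\le r$. Since $\varphi$ is convex and $K$-Lipschitz, $\varphi\le\Gamma\le U$. Hence

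$$0\le U-\Gamma\le U(0)+r.\tag{B1}$$

We will show that $U-\Gamma$ is constant.

For $q\in D$, $y\in\mathbb R^n$ and a positive definite matrix $G$, let

$$\Phi_q(y,G)=\sigma(y)^2\Big[\operatorname{tr}\big(D^2C(q)\,G^{-1}\big)-k_{\nabla C(q)}(y)\Big].$$

This function is non-increasing in $G$ and jointly convex in $(y,G)$. To see the convexity, write $D^2C(q)=\sum_je_je_j^\top$, note that

$$\sigma(y)^2\,e_j\cdot G^{-1}e_j=\sup_z\{2\sigma(y)|e_j\cdot z|-z\cdot Gz\}$$

is a supremum of convex functions, and use (R1).

*Step 1: for almost every $q\in D$, the matrix $D^2P(q)$ is positive definite and $\Phi_q(\nabla P(q),D^2P(q))\le0$.*

Take $q\in D$ at which $P$ has a second-order expansion, with gradient $y$ and Hessian $G\ge0$. The supremum defining $P(q)$ is attained, because $U\ge K|\theta|-r$. Every maximizer is a subgradient of $P$ at $q$, so $U(y)=y\cdot q-P(q)$.

Fix $s>0$, and put $G_s=G+sI$ and $z=G_s^{-1}(\theta-y)$. As $\theta\to y$,

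$$U(\theta)\ge\theta\cdot(q+z)-P(q+z)=\psi(\theta)+\tfrac s2|z|^2+o(|z|^2),$$

where

$$\psi(\theta)=U(y)+q\cdot(\theta-y)+\tfrac12(\theta-y)\cdot G_s^{-1}(\theta-y).$$

Lemma A.3 gives $\operatorname{tr}(D^2C(q)G_s^{-1})\le k_{\nabla C(q)}(y)$. Letting $s\downarrow0$ shows that $G$ is invertible and proves the inequality.

*Step 2: mixing the tariff with the cost.*

For $\delta\in(0,1)$, let $P_\delta=(1-\delta)P+\delta\lambda C$. (For $\lambda=1$, this is the discount used by Madarász and Prat, 2017, for a different purpose.) By (R2), there is $A\ge0$ such that, for all $q\in D$ and with $b=\nabla C(q)$,

$$\Phi_q\big(\lambda\nabla C(q),\lambda D^2C(q)\big)=\sigma(\lambda b)^2\big(n/\lambda-k_b(\lambda b)\big)\le A.$$

Step 1 and convexity of $\Phi_q$ then give

$$\Phi_q(\nabla P_\delta(q),D^2P_\delta(q))\le\delta A\quad\text{for almost every } q\in D.\tag{B2}$$

Let $W(\theta)=\max_{q\in\bar D}\{\theta\cdot q-P_\delta(q)\}$. Since $P_\delta$ is strongly convex, the maximizer is unique, equals $\nabla W(\theta)$, and is continuous in $\theta$. Moreover, $|W-\Gamma|\le\delta A'$, where $A'=\sup_{\bar D}|\lambda C-P|$.

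Compare the maximizer $q$ with $(1-t)q$ for $t\in(0,1)$. By convexity of $P$,

$$\delta\lambda\,\frac{C(q)-C((1-t)q)}{t}\le K|\theta|+\sup P-\inf P.$$

As $t\downarrow0$, the quotient tends to $\nabla h(q)\cdot q+\varepsilon|q|^2/\sqrt{K^2-|q|^2}$, which is infinite if $|q|=K$. Thus $\nabla W(\theta)\in D$ for all $\theta$, and the field $b_\delta=\nabla C(\nabla W)$ grows at most linearly in $|\theta|$. In particular, $b_\delta\in L^2(f)$.

*Step 3: for every non-negative $v\in H$,*

$$\Lambda_{b_\delta}(v)\ge-\delta A\,\mathbb Ev.\tag{B3}$$

By density, it suffices to consider $v\in C_c^\infty$, with support $Y$. Choose a closed ball $D'\subset D$ whose interior contains the compact set $\nabla W(Y)$. Let $P_{\delta,\eta}$ be the mollification of $P_\delta$ at a small scale $\eta$.

Near $D'$, both $\nabla P_\delta$ and $(D^2P_\delta)^{-1}$ are bounded, while $\nabla C$ and $D^2C$ are uniformly continuous. So (B2) implies

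$$\Phi_q\big(\nabla P_\delta(q'),D^2P_\delta(q')\big)\le\delta A+o(1)$$

as $\eta\to0$, uniformly over $q\in D'$ and almost all $q'$ with $|q'-q|<\eta$.

The Hessian of $P_{\delta,\eta}$ is at least the mollification of the pointwise Hessian of $P_\delta$, because the singular part is positive semidefinite. Jensen's inequality and monotonicity of $\Phi_q$ therefore yield

$$\Phi_q\big(\nabla P_{\delta,\eta}(q),D^2P_{\delta,\eta}(q)\big)\le\delta A+o(1)\quad\text{for all }q\in D'.\tag{B4}$$

Let $W_\eta(\theta)=\max_{q\in D'}\{\theta\cdot q-P_{\delta,\eta}(q)\}$. The tariffs $P_{\delta,\eta}$ are uniformly strongly convex and converge uniformly to $P_\delta$ on $D'$. Hence $\nabla W_\eta\to\nabla W$ uniformly on $Y$.

For small $\eta$ and $\theta$ near $Y$, the maximizer $q=\nabla W_\eta(\theta)$ is thus interior to $D'$. At such points $W_\eta$ is smooth, with $\theta=\nabla P_{\delta,\eta}(q)$ and $D^2W_\eta(\theta)=D^2P_{\delta,\eta}(q)^{-1}$. The left side of (B4) is then $-\sigma(\theta)^2\,\mathcal EW_\eta(\theta)$. Since $\sigma\ge1$, we obtain $\mathcal EW_\eta\ge-\delta A-o(1)$ on $Y$. Apply (A1) and let $\eta\to0$ to get (B3).

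*Step 4: comparison.*

Let $v_\delta=(U-W-\delta A')^+$. Then $0\le v_\delta\le U-\Gamma$, and $v_\delta\to U-\Gamma$ uniformly as $\delta\to0$. The function $U-v_\delta=\min\{U,W+\delta A'\}$ is $K$-Lipschitz and lies above $\Gamma\ge\varphi$, so it is feasible.

On $\{v_\delta>0\}$ we have $\nabla U=\nabla W+\nabla v_\delta$. Optimality of $U$ and strong convexity of $C$ give

$$0\le J(U)-J(U-v_\delta)\le-\Lambda_{b_\delta}(v_\delta)-\frac{\varepsilon}{2K}\,\mathbb E|\nabla v_\delta|^2 .$$

By (B3) and (B1),

$$\frac{\varepsilon}{2K}\,\mathbb E|\nabla v_\delta|^2\le\delta A\,(U(0)+r).$$

Letting $\delta\to0$ shows that $U-\Gamma$ is constant. Hence $U$ is convex. $\square$

**Proof of Theorem 2.** *Lipschitz rents.* Suppose first that $U$ is $K$-Lipschitz. The convex function $\hat U\le U$ is then $K$-Lipschitz as well. Let $\mathcal K$ be the set of convex $K$-Lipschitz functions above $\hat U$.

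Fix a smooth convex $h$, and apply Lemma B.1 with $\varphi=\max\{\hat U,K|\theta|-r\}$. The function $U_r=\max\{U,K|\theta|-r\}$ is feasible in that program. So there is $V\in\mathcal K$ with

$$\Pi(V)-\mathbb Eh(\nabla V)\ge\Pi(U_r)-\mathbb Eh(\nabla U_r)-\varepsilon K.$$

Let $r\to\infty$ and $\varepsilon\to0$. By dominated convergence,

$$\sup_{V\in\mathcal K}\{\Pi(V)-\mathbb Eh(\nabla V)\}\ge\Pi(U)-\mathbb Eh(\nabla U).\tag{B5}$$

Now take smooth convex functions $h_1,\dots,h_l$. Let $\mathcal S$ be the set of $s\in\mathbb R^{l+1}$ for which some $V\in\mathcal K$ satisfies

$$s_0\le\Pi(V)-\Pi(U),\qquad s_j\le\mathbb Eh_j(\nabla U)-\mathbb Eh_j(\nabla V)\quad(j=1,\dots,l).$$

This set is non-empty and convex, and it is closed by Lemma A.1.

If $0\notin\mathcal S$, strict separation gives a vector $a\ge0$ with $\sup_{\mathcal S}a\cdot s<0$. Since $s_0$ is bounded above on $\mathcal S$, we may increase $a_0$ slightly and so assume that $a_0>0$. This contradicts (B5) for $h=\sum_ja_jh_j/a_0$. Thus $0\in\mathcal S$.

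Choose a sequence $(h_j)$ of smooth convex functions that is dense, for uniform convergence on $\{|q|\le K\}$, among the finite convex functions on $\mathbb R^n$. For each $l$, take $V_l\in\mathcal K$ witnessing $0\in\mathcal S$. Lemma A.1 provides a limit $V\in\mathcal K$ with $\Pi(V)\ge\Pi(U)$ that satisfies (2.2) for every $h_j$, and hence for every finite convex $h$.

*General rents.* Let $\hat U_j$ be convex Lipschitz functions increasing pointwise to $\hat U$. By density and continuity of the maximum, there are $\psi_j\in C_c^\infty$ such that the Lipschitz functions $U_j=\max\{\psi_j,\hat U_j\}$ converge to $U$ in $H$.

Apply the first part to $(U_j,\hat U_j)$ to obtain $V_j$. Since $\mathbb E|\nabla V_j|^2\le\mathbb E|\nabla U_j|^2$, Lemma A.1 provides a convex limit $V\ge\hat U$. It satisfies $\Pi(V)\ge\Pi(U)$, and it satisfies (2.2) for every Lipschitz convex $h$. Every lower semi-continuous convex $h$ is an increasing limit of such functions, so (2.2) follows by monotone convergence.

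For the last assertion of the theorem, let $U$ solve $(\mathcal P_0)$ and take $h=C$. $\square$

**Proof of Theorem 1.** *Sufficiency.* Part (i) follows from Theorem 2, since Gaussian types satisfy Condition R.

*Necessity.* Let $n\ge2$, $c(q)=|q|^2/2$ and $M=\kappa I$. For a fixed convex Lipschitz outside option, the values of $(\mathcal P)$ and $(\mathcal P_0)$ are finite convex functions of $\kappa\in\mathbb R$, so they are continuous. It therefore suffices to assume that they agree at $M=0$ for every convex Lipschitz outside option $\varphi$, and to deduce that $f$ is Gaussian.

Write $L=\Delta+\nabla\log f\cdot\nabla$, where $\Delta$ is now the Laplacian. Then $\mathcal E\psi=1-L\psi$ and $k_b=1-b\cdot\nabla\log f$. By assumption, $(\mathcal P_0)$ has a convex solution $U_\varphi$. Upward variations give $LU_\varphi\le1$ weakly, which means that $\Lambda_{\nabla U_\varphi}\ge0$ on non-negative test functions.

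*Step 1: a comparison principle.* Suppose that $S\ge\varphi$ and $LS\le1$ weakly in $\Omega$. Suppose also that either $\Omega=\mathbb R^n$ and $S\in H$, or $\Omega$ is a ball, $S$ is smooth on $\bar\Omega$ and $S\ge U_\varphi$ on $\partial\Omega$. We claim that $U_\varphi\le S$ in $\Omega$.

Let $v=(U_\varphi-S)^+$ in $\Omega$ and $v=0$ elsewhere. This is a limit in $H$ of non-negative functions in $C^\infty_c(\Omega)$, so $\Lambda_{\nabla S}(v)\ge0$. Since $U_\varphi-v$ is feasible,

$$0\le J(U_\varphi)-J(U_\varphi-v)=-\Lambda_{\nabla S}(v)-\tfrac12\mathbb E|\nabla v|^2 .$$

Hence $v$ is constant, and the same inequality forces $v=0$.

*Step 2: a global barrier.* Fix $x\ne y$, let $z=(x+y)/2$, and choose $R>\max\{|x|,|y|\}$. Take smooth cutoffs with values in $[0,1]$: let $\chi_1$ equal $1$ on the ball $B_R$ and be supported in $B_{2R}$, and let $\chi_2$ equal $1$ on $B_{2R}$ and have compact support.

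Let $W$ be the convex solution for the outside option $|\theta|$. It is locally Lipschitz, with $W\ge|\theta|$ and $LW\le1$. For $b\in\mathbb R^n$, define

$$S(\theta)=\chi_2(\theta)\,b\cdot\theta+2|b|\,(1-\chi_1(\theta))\,W(\theta).$$

Then $S\in H$. The difference $S-b\cdot\theta$ vanishes on $B_R$, is non-negative on $B_{2R}$, and is at least $|b||\theta|$ outside $B_{2R}$.

The distribution

$$L((1-\chi_1)W)=(1-\chi_1)LW-2\nabla\chi_1\cdot\nabla W-WL\chi_1$$

is bounded above. So $LS\le A|b|$ for a constant $A$ independent of $b$. Fix any $b\neq0$ small enough that $A|b|\le1$ and that $k_b>0$ at $x$, $y$ and $z$.

*Step 3: an outside option that binds along a segment.* Let $\rho$ be an affine function with $\rho(x)>1/k_b(x)$ and $\rho(y)>1/k_b(y)$. Since $n\ge2$, there is a unit vector $e$ orthogonal to $y-x$. On $\{\rho>0\}$, define the convex functions

$$\omega(\theta)=\frac{(e\cdot(\theta-x))^2}{2\rho(\theta)},\qquad\psi(\theta)=b\cdot\theta+\omega(\theta).$$

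On the segment $[x,y]$ we have $\omega=0$, $\nabla\omega=0$ and $\Delta\omega=1/\rho$. Therefore

$$\mathcal E\psi=k_b-1/\rho\quad\text{on }[x,y].\tag{B6}$$

This is positive at $x$ and at $y$. Choose $\varepsilon,r>0$ such that the closed ball $\bar B_r(x)$ lies in $B_R\cap\{\rho>0\}$ and $\psi_x=\psi+\varepsilon|\theta-x|^2$ satisfies $L\psi_x\le1$ on it, and such that the same holds at $y$.

Let $0<s\le\min\{\varepsilon r^2/(3R),|b|/2\}$, and put

$$\omega_s(\theta)=\inf_{\rho(\theta')>0}\{\omega(\theta')+s|\theta-\theta'|\},\qquad\varphi(\theta)=b\cdot\theta+\omega_s(\theta).$$

The function $\varphi$ is convex and Lipschitz. It satisfies $\varphi\le\psi$ on $\{\rho>0\}$, with equality near $z$, where $|\nabla\omega|\le s$. Since $\omega_s\le s|\theta-x|$, it also satisfies $\varphi\le S+\varepsilon r^2$ everywhere.

Step 1 on $\mathbb R^n$ gives $U_\varphi\le S+\varepsilon r^2$, so $U_\varphi\le\psi_x$ on $\partial B_r(x)$. Step 1 on $B_r(x)$ then gives $U_\varphi(x)\le b\cdot x$. Likewise, $U_\varphi(y)\le b\cdot y$.

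*Step 4: conclusion.* By convexity, $U_\varphi(z)\le b\cdot z=\psi(z)$, while $U_\varphi\ge\varphi=\psi$ near $z$. Lemma A.3 and (B6) give

$$\frac1{k_b(z)}\le\rho(z)=\frac{\rho(x)+\rho(y)}2 .$$

Letting $\rho(x)$ and $\rho(y)$ decrease to their lower bounds yields

$$\frac1{k_b(x)}+\frac1{k_b(y)}-\frac2{k_b(z)}\ge0$$

for all small $b$. The left side vanishes at $b=0$, so its gradient in $b$ vanishes there:

$$\nabla\log f(x)+\nabla\log f(y)=2\,\nabla\log f\big(\tfrac{x+y}2\big).$$

Since $x$ and $y$ are arbitrary and $\nabla\log f$ is continuous, $\nabla\log f$ is affine. An integrable density with this property is Gaussian. $\square$

**Duality for the Relaxed Program.** We state the next lemma for several agents, so that it also serves in Appendix C. Agent $i$ has density $f_i$, space $H_i$, functional $\Pi_i$ and convex outside option $\hat U_i\in H_i$. Let $\mathbb L=\prod_iL^2(f_i;\mathbb R^{n_i})$.

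**Lemma B.2.** *Let $\mathcal C:\mathbb L\to(-\infty,+\infty]$ be convex and lower semi-continuous, with $\mathcal C(q)\ge\beta\|q\|^2-1/\beta$ for some $\beta>0$. Suppose that*

$$\pi_0=\sup\Big\{\sum_i\Pi_i(U_i)-\mathcal C(\nabla U):\ U_i\in H_i,\ U_i\ge\hat U_i\Big\}>-\infty.$$

*Then the supremum is attained, and*

$$\pi_0=\inf_b\Big\{\mathcal C^*(b)-\sum_i\int\hat U_i\,d\mu_{b_i}\Big\},$$

*where $b$ ranges over profiles of virtual valuations. If $\mathcal C$ is finite and continuous, the infimum is attained.*

*Proof.* A maximizer $U$ exists by Lemma A.1 and weak lower semi-continuity of $\mathcal C$. For any profile of virtual valuations, Lemma A.2 gives

$$\pi_0=\langle b,\nabla U\rangle-\mathcal C(\nabla U)-\sum_i\Lambda_{b_i}(U_i)\le\mathcal C^*(b)-\sum_i\int\hat U_i\,d\mu_{b_i}.\tag{B7}$$

Suppose that $\mathcal C$ is finite and continuous. The sum and chain rules for subdifferentials then apply (Ekeland and Temam, 1976, Chapter I). They provide $b\in\partial\mathcal C(\nabla U)$ such that each $U_i$ minimizes $\Lambda_{b_i}$ over $\{V\in H_i:V\ge\hat U_i\}$. Hence $\Lambda_{b_i}\ge0$ on non-negative functions, and $\Lambda_{b_i}(U_i)=\Lambda_{b_i}(\hat U_i)$. So $b$ is a profile of virtual valuations, and (B7) is an equality.

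In general, let $\mathcal C_j(q)=\min_p\{\mathcal C(p)+j\|p-q\|^2\}$. These functionals are finite, continuous and convex. They share a quadratic lower bound and increase to $\mathcal C$. Let $\pi_j\ge\pi_0$ be the corresponding values, with maximizers $U^j$. Since $\mathcal C^*\le\mathcal C_j^*$, the infimum in the lemma is at most $\pi_j$.

By Lemma A.1, a subsequence of $(U^j)$ has a feasible limit $U^\infty$. For each fixed $l$,

$$\lim_j\pi_j\le\sum_i\Pi_i(U^\infty_i)-\mathcal C_l(\nabla U^\infty).$$

Letting $l\to\infty$ gives $\lim_j\pi_j\le\pi_0$. $\square$

**Proof of Theorem 3.** Apply Lemma B.2 with one agent and $\mathcal C(q)=\mathbb E\,C(q)$. The conjugate is $\mathcal C^*(b)=\mathbb E\,C^*(b)=\mathbb E\,c^*(b)$ (Rockafellar, 1968). Together with Theorem 2, this proves (2.4). If $C$ has at most quadratic growth, $\mathcal C$ is finite and continuous, so the infimum is attained.

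For any feasible $U$ and any virtual valuation $b$, Lemma A.2 gives

$$\mathbb E\,c^*(b)-\int\hat U\,d\mu_b-J(U)=\mathbb E\big[C^*(b)+C(\nabla U)-b\cdot\nabla U\big]+\int(U-\hat U)\,d\mu_b .$$

Both terms on the right are non-negative, and they vanish exactly when (2.6) and (2.5) hold. This proves sufficiency. It also proves necessity whenever the infimum is attained. $\square$

**Proof of Proposition 1.** By Theorem 1, $U$ solves $(\mathcal P_0)$. On the open set $\{U>\hat U\}$, it is thus a locally Lipschitz weak solution of

$$\operatorname{div}(f\,\nabla c(\nabla U))=f+\operatorname{div}(fM\theta).$$

This equation has smooth data and is locally uniformly elliptic. So $U$ is smooth there, by the De Giorgi–Nash and Schauder theorems (Ladyzhenskaya and Ural'tseva, 1968, Chapter 4), and

$$\operatorname{tr}\big(D^2c(\nabla U)\,D^2U\big)=k_{\nabla c(\nabla U)}(\theta).\tag{B8}$$

Suppose that $U_{ee}(\theta_0)=0$ at a point of this set, for some direction $e\neq0$. Since $U$ is convex, $D^2U(\theta_0)e=0$, and $U_{ee}$ has a minimum at $\theta_0$. Thus $\nabla U_{ee}(\theta_0)=0$ and $D^2U_{ee}(\theta_0)\ge0$. In particular, the first two derivatives of $t\mapsto\nabla U(\theta_0+te)$ vanish at $t=0$.

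Differentiating (B8) twice in the direction $e$ at $\theta_0$ gives

$$0\le\operatorname{tr}\big(D^2c(\nabla U)\,D^2U_{ee}\big)=-2\,Me\cdot\Sigma^{-1}e<0,$$

a contradiction. Finally, if two types received the same allocation, $U$ would be affine on the segment between them. This is impossible if either type lies in $\{U>\hat U\}$. $\square$

## Appendix C: Proofs for Applications

**Proof of Proposition 2.** By strict convexity, two solutions of $(\mathcal P_0)$ have the same gradient. They differ by a constant, which is zero because their values agree. By Theorem 2, this unique solution is also the unique solution of $(\mathcal P)$.

In $(\mathcal P_0)$, the function $\min\{U_1,U_2\}$ is feasible for $\hat U_1$, and $\max\{U_1,U_2\}$ is feasible for $\hat U_2$. Moreover,

$$J(\min\{U_1,U_2\})+J(\max\{U_1,U_2\})=J(U_1)+J(U_2).$$

Both functions are therefore optimal, and uniqueness gives $\min\{U_1,U_2\}=U_1$. $\square$

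**Proof of Proposition 3.** Let $U$ solve $(\mathcal P)$, and put $w=\frac12|\theta|^2-U$. Then $J(U)=\mathbb E[w-\frac12|\nabla w|^2]$, and by Theorem 1, $w$ maximizes this expression subject only to $w\le g$. Since $g\ge0$, the function $w^+$ is feasible, and it is strictly better unless $w\ge0$. Hence

$$0\le w\le g\le{\rm const}\cdot(1+|\theta|^2).$$

Since $U$ is convex with at most quadratic growth, $\nabla w$ grows at most linearly.

By Theorem 3, $b=\nabla U$ is a virtual valuation and $\mu_b$ is carried by $\{w=g\}$. Here $\mu_b=f\,(1+Lw)$, where $L=\Delta+\nabla\log f\cdot\nabla$ is the generator of $X$. Thus $Lw\ge-1$, with equality on $\{w<g\}$.

The positive semidefinite measure $D^2U=I-D^2w$ consequently has a locally bounded trace, so $w\in W^{2,\infty}_{\rm loc}$. Itô's formula holds for such functions of a non-degenerate diffusion (Krylov, 1980, Section 2.10). The stochastic integral is a martingale by the bound on $\nabla w$. For every bounded stopping time, we obtain

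$$w(\theta)\le\mathbf E_\theta[\tau+w(X_\tau)]\le\mathbf E_\theta[\tau+g(X_\tau)].$$

Let $\tau^*$ be the first time at which $X$ is in $\{w=g\}$, and let $\tau_T=\min\{\tau^*,T\}$. The first inequality is an equality for $\tau_T$. This gives $\mathbf E_\theta\tau^*\le w(\theta)<\infty$ and

$$\mathbf E_\theta[\tau_T+g(X_{\tau_T})]-w(\theta)\le\mathbf E_\theta\big[g(X_T)\mathbf 1\{\tau^*>T\}\big].$$

The right side tends to zero as $T\to\infty$ by the Cauchy–Schwarz inequality, because $\sup_T\mathbf E_\theta|X_T|^4<\infty$. This proves (3.1). $\square$

**Proof of Proposition 4.** An allocation rule is a measurable map from type profiles to lotteries over $\mathcal X$. For $q\in\mathbb L$, let $\mathcal C(q)$ be the least expected cost of a rule with interim allocations $q$, or $+\infty$ if there is no such rule.

Allocation rules form a convex weak*-compact set, on which expected cost and interim allocations are linear and weakly continuous. So the least cost is attained, and $\mathcal C$ is convex, lower semi-continuous and bounded below, with a bounded domain. Pointwise maximization gives

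$$\mathcal C^*(b)=\mathbb E\max_{x\in\mathcal X}\Big[\sum_ib_i(\theta_i)\cdot x_i-c(x)\Big].$$

A feasible mechanism has convex Lipschitz rents $U_i\ge\hat U_i$, whose gradients are its interim allocations almost everywhere. In particular, each $\hat U_i$ is Lipschitz and belongs to $H_i$. The profit of any feasible mechanism is thus at most the value $\pi_0$ of Lemma B.2, which equals (3.2).

It remains to attain $\pi_0$. Take a maximizer $(U_i)$ in Lemma B.2 and a least-cost rule for it. Let $V_i$ be given by Theorem 2. By (2.2) and Strassen's (1965) theorem, there are random vectors $Y_i$ and $Y_i'$, distributed as $\nabla V_i(\theta_i)$ and $\nabla U_i(\theta_i)$, with $\mathbb E[Y_i'\mid Y_i]=Y_i$.

Given a report $\theta_i$, draw $Y_i'$ from its law conditional on $Y_i=\nabla V_i(\theta_i)$. Then draw $\theta_i'$ from $f_i$ conditional on $\nabla U_i(\theta_i')=Y_i'$. Do this independently across bidders, and run the original rule at $\theta'$. (Resampling reports in a way that preserves their distribution is a device of Hartline, Kleinberg and Malekian, 2015.)

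The profile $\theta'$ has the same law as $\theta$, so the expected cost is unchanged. Bidder $i$'s interim allocation is now $q_i(\theta_i)=\nabla V_i(\theta_i)$ outside a Borel null set of reports.

On that null set, let $q_i(\theta_i)$ be a measurable selection of subgradients of $V_i$. These lie in the convex hull of $\{x_i:x\in\mathcal X\}$, because $\nabla V_i$ does almost everywhere. When bidder $i$ alone makes such an exceptional report, use a lottery that gives him the mean allocation $q_i(\theta_i)$. This changes no other interim allocation.

Finally, charge bidder $i$ the amount $\theta_i\cdot q_i(\theta_i)-V_i(\theta_i)$. Since $V_i$ is convex and $V_i\ge\hat U_i$, the mechanism is feasible. Its profit is $\sum_i\Pi_i(V_i)-\mathcal C(\nabla U)\ge\pi_0$. $\square$
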